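# The Limits of Rate Bounds for Pareto-Optimal Bit Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative intelligence (CI), $N$ feature tensors share a bit budget and serve $k$ inference tasks. For an exponential distortion-rate model, Alvar and Bajić proposed a box around the Pareto-optimal allocations of 3-stream 2-task systems and asked for a tighter bound. We determine how far such bounds can be improved in the worst case, measuring a set by its width, the longest range of any one rate. We give a box for all $N$ and $k$ that is at most $N-1$ times as wide as the Pareto set. Our main result is that, with $k$ part of the input, no polynomial-time algorithm achieves the factor $(1-\delta)(N-1)$ for a fixed $\delta>0$ and all large $N$, unless P = NP. It is NP-hard even to tell a tensor that is never transmitted from one that can receive 99% of the budget. For bounds that depend only on single-task optimal allocations, as the original does, we prove unconditionally that $N-1$ is optimal whenever $k\ge N-1$. Finally, for fixed $k\ge2$, the largest possible number of different sets of transmitted tensors on one Pareto set is $\Theta(N^k)$.

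## I. Introduction

When a deep network is split between an edge device and the cloud, the split may cut several connections. Each cut connection carries a feature tensor, or *stream*, and the streams compete for one channel. If the cloud runs several tasks, these will usually disagree about how to divide the bits. A designer then needs to know the *Pareto set*, consisting of the allocations at which helping one task must harm another.

Alvar and Bajić [1] described this set exactly for two streams. For three streams and two tasks they gave a formula for an interval around each rate, and they left the tightening of this box to future work. Such intervals tell the designer which rates each encoder must support and which tensors can be dropped. How accurate can they be made?

We show that a corrected and extended form of their box already has essentially the best possible worst-case guarantee. All results concern the distortion model of [1]. The contributions are:

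- A box for every $N$-stream $k$-task ($N\times k$) system that overestimates the width of the Pareto set by a factor of at most $N-1$ (Section IV).
- A lower bound of $N-\lceil (N-1)/k\rceil$ on this factor for every bound determined by single-task optimal allocations. For $3\times2$ systems, the optimal factor of such bounds is therefore exactly 2 (Section V-B).
- NP-hardness of the factor $(1-\delta)(N-1)$ for algorithms that see all model parameters, with $N$ and $k$ part of the input (Section V-C).
- Matching bounds, for fixed $k\ge2$, on the number of different sets of transmitted streams (Section V-D).

Section II reviews related work and Section III fixes notation. Sections IV and V present the results, Section VI gives two examples, and Section VII concludes. The longer proofs are in the appendices.

## II. Related work

Multi-task bit allocation for CI was introduced in [2], where a weighted sum of task distortions is minimized. Non-negative rates and the Pareto set were treated in [1]. We know of no published bound on the Pareto set of this model beyond the cases covered there. Stiles and Wornell [3] recently showed, in a Gaussian multi-task model, that allocation priorities can reverse as the budget grows. They fix the task weights and vary the budget, whereas we fix the budget and consider all weights. The theory of approximate Pareto sets [4] seeks a few solutions that nearly dominate all others. Our problem is to enclose all Pareto-optimal rates.

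Our main proof passes through sums of linear ratios. Such problems are known to be NP-hard [5], and related ones in assortment optimization are hard to approximate [6]. To reach the constant in front of $N-1$, we need the largest possible gap, $\varepsilon$ versus $1-\varepsilon$, with no constraint on the variables other than membership in the simplex. For comparison, satisfying linear inequalities is NP-hard with the gap $1-\varepsilon$ versus $\frac12+\varepsilon$ [7].

Svensson [8] obtained the full gap for directed feedback vertex set under the Unique Games Conjecture, and a recent preprint [9] establishes NP-hardness of every constant factor for that problem. Gaps of the kind in [8] offer another route to our Lemma 3. We instead give a short direct reduction from classical Label Cover. It borrows the use of noise to keep label lists short from Håstad [10], and the comparison of many neighbors of one vertex from reductions such as [8], [11].

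## III. Preliminaries

### A. Distortion-rate model

Let $N\ge2$ and $R_t>0$. An allocation $\mathbf R=(R_1,\dots,R_N)$ is feasible if $\mathbf R\ge0$ and $\sum_jR_j\le R_t$. Following [1], the distortion of task $i$ is

$$D_i(\mathbf R)=\gamma_i+\sum_{j=1}^N\alpha_{i,j}2^{-\beta_{i,j}R_j},\qquad \alpha_{i,j},\beta_{i,j}>0. \tag{1}$$

Put $c_{i,j}=\log_2(\alpha_{i,j}\beta_{i,j})$ and

$$m_{i,j}(x)=2^{c_{i,j}-\beta_{i,j}x},$$

so that $\partial D_i/\partial R_j=-(\ln2)\,m_{i,j}(R_j)$. In computational statements, the input consists of rational numbers $c_{i,j}$, $\beta_{i,j}$ and $R_t$. We write $[x]^+=\max(x,0)$.

### B. Pareto set

A feasible allocation belongs to the Pareto set $\Pi$ if no feasible allocation lowers one distortion without raising another. Let $\Delta=\{\mathbf w\in\mathbb R^k:\mathbf w\ge0,\ \sum_iw_i=1\}$. For $\mathbf w\in\Delta$, the strictly convex function $\sum_iw_iD_i$ has a unique feasible minimizer $\mathbf R(\mathbf w)$. Write $M_j=\sum_iw_im_{i,j}$. The following facts are standard [12].

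**Lemma 1.** We have $\Pi=\{\mathbf R(\mathbf w):\mathbf w\in\Delta\}$. A vector $\mathbf R\ge0$ equals $\mathbf R(\mathbf w)$ if and only if $\sum_jR_j=R_t$ and, for some $\lambda>0$,

$$M_j(R_j)\le\lambda\ \text{ for all } j,\quad\text{with equality if }R_j>0. \tag{2}$$

*Proof.* An allocation dominating $\mathbf R(\mathbf w)$ would be a second minimizer. Conversely, the distortion vector of a Pareto-optimal allocation lies on the boundary of the convex set $\{\mathbf D(\mathbf R):\mathbf R\text{ feasible}\}+\mathbb R_{\ge0}^k$. A supporting hyperplane there supplies $\mathbf w\in\Delta$. The budget is exhausted because the distortions decrease in every rate, and (2) is the Karush-Kuhn-Tucker condition. ∎

### C. Quality of a bound

**Definition 1.** The *width* of a set $\mathcal B\subseteq\mathbb R^N$ is

$$W(\mathcal B)=\sup_{\mathbf R,\mathbf R'\in\mathcal B}\ \max_j|R_j-R_j'|.$$

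A *bounding rule* assigns to each system and budget a set $\mathcal B\supseteq\Pi$ of any shape. It has *factor* $\rho$ if $W(\mathcal B)\le\rho W(\Pi)$ always holds.

## IV. A box for $N$-stream $k$-task systems

Suppose stream $l$ has rate $r$. For task $i$, a further bit is equally useful in stream $j$ when that stream has rate

$$\phi^l_{i,j}(r)=\frac{c_{i,j}-c_{i,l}+\beta_{i,l}r}{\beta_{i,j}}.$$

Taking the most and the least demanding task for each stream gives

$$\Phi_l^{\max}(r)=r+\sum_{j\ne l}\max_i[\phi^l_{i,j}(r)]^+,\qquad 
\Phi_l^{\min}(r)=r+\sum_{j\ne l}\min_i[\phi^l_{i,j}(r)]^+.$$

Both are increasing bijections of $\mathbb R$, piecewise linear with $O(Nk)$ pieces. We can therefore compute in polynomial time

$$L_l=\big[(\Phi_l^{\max})^{-1}(R_t)\big]^+,\qquad U_l=\big[(\Phi_l^{\min})^{-1}(R_t)\big]^+,\qquad \mathcal C=\prod_{l=1}^N[L_l,U_l]. \tag{3}$$

**Theorem 1.** Every $N\times k$ system satisfies $\Pi\subseteq\mathcal C$ and $W(\mathcal C)\le(N-1)W(\Pi)$.

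*Proof.* See Appendix A. ∎

For a $3\times2$ system with all positive parts omitted, $L_l$ and $U_l$ become the smallest and largest of the four extreme values listed for stream $l$ in [1, Appendix B]. Thus (3) extends the construction of [1]. The positive parts are necessary, as Section VI-A shows.

## V. Lower bounds

### A. Ratio systems

Both lower bounds on the factor use one family of systems. Let $n=N-1$. For $j=2,\dots,N$, take non-negative vectors $\mathbf f_j,\mathbf g_j\in\mathbb R^k$ whose entries satisfy $1\le f_{i,j}+g_{i,j}\le B$. Define

$$y_j(\mathbf w)=\frac{\mathbf g_j\cdot\mathbf w}{(\mathbf f_j+\mathbf g_j)\cdot\mathbf w},\qquad \bar y(\mathbf w)=\frac1n\sum_{j=2}^Ny_j(\mathbf w).$$

For $\tau>0$ and $0<\varepsilon<1$, the associated *ratio system* is the instance of (1) with

$$m_{i,1}(x)=2^{-\tau\varepsilon x/(2n)},\qquad m_{i,j}(x)=2^{\tau(g_{i,j}-(f_{i,j}+g_{i,j})x)}\quad(j\ge2). \tag{4}$$

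Informally, when $\tau$ is small, stream $j\ge2$ asks for $y_j(\mathbf w)$ bits and stream 1 receives what remains.

**Lemma 2.** Let $0<R_t\le n$, $\mathbf R=\mathbf R(\mathbf w)$ and $j\ge2$.

(a) If $R_1>0$, then $R_j>y_j(\mathbf w)$.

(b) $R_j\le1+\varepsilon R_1/(2n)$.

(c) If $\tau\le\varepsilon/(8B^2)$, then $R_j\le y_j(\mathbf w)+\varepsilon$.

*Proof.* (a) Jensen's inequality gives $M_j(y_j)\ge1$. If $R_1>0$, then $M_j(R_j)\le\lambda=M_1(R_1)<1$. The claim follows because $M_j$ is decreasing.

(b) If $R_j>1$, then $2^{-\tau\varepsilon R_1/(2n)}\le\lambda=M_j(R_j)\le2^{-\tau(R_j-1)}$.

(c) Put $\theta=\tau\ln2$, $x=y_j+\varepsilon$ and $z_i=g_{i,j}-(f_{i,j}+g_{i,j})x$. Then $|z_i|\le2B$ and $\sum_iw_iz_i\le-\varepsilon$. Since $e^z\le1+z+z^2$ for $|z|\le1$, and $R_1\le n$,

$$M_j(x)\le1-\theta\varepsilon+4\theta^2B^2<1-\theta\varepsilon/2\le M_1(R_1)\le\lambda.$$

By (2), $R_j>x$ is impossible. ∎

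### B. Bounds based on single-task allocations

**Definition 2.** A bounding rule is a *single-task rule* if its output depends only on $R_t$ and on the optimal allocations of the individual tasks at all budgets.

The box (3) and the formulas of [1] use only this information. Indeed, at large budgets the optimum for task $i$ has all rates positive and satisfies $R_j=\phi^l_{i,j}(R_l)$, which determines the affine functions $\phi^l_{i,j}$.

**Theorem 2.** For $N,k\ge2$, every single-task rule for $N\times k$ systems has factor at least

$$N-\left\lceil\frac{N-1}{k}\right\rceil.$$

*Proof.* See Appendix B. ∎

This bound is always at least $N/2$. For $k\ge N-1$ it matches Theorem 1 exactly. In particular, improving the worst-case factor 2 for $3\times2$ systems requires information that the formulas of [1] do not use.

### C. Bounds computable in polynomial time

We now let the rule use every model parameter. The following lemma is the main step.

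**Lemma 3.** Fix $0<\varepsilon<1/2$. Given non-negative integer vectors $\mathbf f_j,\mathbf g_j$ with all $g_{i,j}\ge1$, it is NP-hard to distinguish $\min_\Delta\bar y\le\varepsilon$ from $\min_\Delta\bar y\ge1-\varepsilon$.

*Proof.* See Appendix C. ∎

**Theorem 3.** Fix a rational $0<\varepsilon<1/3$. Given an $N\times k$ system with $R_t=(1-\varepsilon)(N-1)$, where $N$ and $k$ are part of the input, it is NP-hard to distinguish the following cases.

(i) $\Pi$ contains an allocation with $R_1=0$ and an allocation with $R_1\ge(1-3\varepsilon)(N-1)$.

(ii) Every allocation in $\Pi$ has $R_1=0$ and $R_j\le1$ for all $j$.

*Proof.* Take an instance from Lemma 3 with $n$ ratios. Append one task with $(f_{i,j},g_{i,j})=(0,1)$ for all $j$. Adding weight on this task cannot decrease any ratio, and all ratios equal 1 when it has all the weight. Hence $\min_\Delta\bar y$ is unchanged. Form the system (4) with $B=\max_{i,j}(f_{i,j}+g_{i,j})$ and $\tau=\varepsilon/(8B^2)$. Its parameters are rationals of polynomial length.

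Whenever $\bar y(\mathbf w)\ge1-\varepsilon$, we have $R_1(\mathbf w)=0$. Otherwise Lemma 2(a) would give $\sum_{j\ge2}R_j>(1-\varepsilon)n=R_t$.

If $\min\bar y\ge1-\varepsilon$, this applies to every $\mathbf w$, and Lemma 2(b) gives (ii). If $\min\bar y\le\varepsilon$, it still applies to the appended task, whose optimum has $R_1=0$. At a minimizer of $\bar y$, Lemma 2(c) gives $R_1\ge R_t-2\varepsilon n=(1-3\varepsilon)n$. This is (i). ∎

**Corollary 1.** Fix $0<\delta<1$. Unless P = NP, no polynomial-time algorithm returns, for all systems with sufficiently large $N$, a number $\widehat W$ satisfying

$$W(\Pi)\le\widehat W\le(1-\delta)(N-1)\,W(\Pi).$$

*Proof.* Choose a rational $0<\varepsilon<\delta/3$ in Theorem 3. Then $\widehat W>(1-\delta)(N-1)$ in case (i), and $\widehat W\le(1-\delta)(N-1)$ in case (ii). Repeating all ratios equally often makes $N$ as large as required without changing $\bar y$. ∎

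The width of a polytope given by rational linear inequalities can be found with $2N$ linear programs. Corollary 1 therefore covers every polynomial-time rule that outputs such a polytope. By the same repetition, it also holds for systems with $k\le N^\eta$, for any fixed $\eta>0$.

### D. Exact descriptions

One might instead describe $\Pi$ piece by piece, as in reverse water-filling, with one piece for each *support* $\{j:R_j>0\}$. Since $\Pi$ is parametrized by $k-1$ weights, about $N^{k-1}$ pieces might be expected. The true exponent is larger by one.

**Theorem 4.** Let $2\le k\le N$. The Pareto set of an $N\times k$ system has at most $(eN/k)^k$ different supports. For some system with all $\beta_{i,j}=1$ and some budget, it has at least $((N-1)/k)^k$.

*Proof.* See Appendix D. ∎

With two tasks, a single trade-off curve can thus pass through at least $(N-1)^2/4$ different sets of transmitted tensors.

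## VI. Examples

### A. A system with a zero rate

Take a $3\times2$ system with $R_t=3$, all $\beta_{i,j}=1$, and

$$(c_{1,j})=(5,4,0),\qquad(c_{2,j})=(4,5,0).$$

For each of the first two streams, the four extreme values of [1] are $2$, $7/3$, $8/3$ and $3$. The box of [1] then requires $R_1+R_2\ge4$, so it contains no feasible allocation. Theorem 4 of [1] therefore needs the positive-rate assumption under which it was derived. Clipping the endpoints afterwards does not remove that assumption.

The box (3) is $[1,2]\times[1,2]\times\{0\}$. It is the smallest valid box, since the single-task optima are $(2,1,0)$ and $(1,2,0)$.

### B. Two systems with the same single-task optima

Let $R_t=2$ and

$$(\beta_{i,j})=\tau\begin{pmatrix}1/400&200&1\\1/400&1&200\end{pmatrix},\qquad (c_{i,j})=\tau\begin{pmatrix}0&0&1\\0&1&0\end{pmatrix}.$$

This is the construction of Appendix B with $\varepsilon=0.01$. Its single-task optima do not depend on $\tau$. For $\tau=100$, we have $W(\Pi)\le1.02$, and equal task weights give $R_1\le0.02$. For $\tau=10^{-8}$, equal weights give $R_1\ge1.96$. A single-task rule must cover both outcomes.

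## VII. Conclusion

Once zero rates are handled, the box of [1] extends to all system sizes and has factor $N-1$. No single-task rule has a better factor when $k\ge N-1$. No polynomial-time estimate of the width improves even the leading constant, unless P = NP.

These are worst-case statements about rates. The systems behind Theorems 2 and 3 have widely differing exponents, and Theorem 3 needs a growing number of tasks. Tighter bounds remain possible for particular fitted networks, or for a fixed number of tasks when all parameters are used.

## Appendix A: Proof of Theorem 1

Fix $l$ and write $\phi_{i,j}=\phi^l_{i,j}$.

*Containment.* Let $\mathbf R\in\Pi$ and $j\ne l$. If $R_j>0$, then (2) gives $M_j(R_j)\ge M_l(R_l)$. Some task therefore has $m_{i,j}(R_j)\ge m_{i,l}(R_l)$, that is, $R_j\le\phi_{i,j}(R_l)$. Hence $R_j\le\max_i[\phi_{i,j}(R_l)]^+$, which also holds if $R_j=0$. Summing gives $R_t\le\Phi_l^{\max}(R_l)$, so $R_l\ge L_l$.

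If $R_l=0$, then $R_l\le U_l$. Otherwise the same argument with the streams exchanged gives $R_j\ge\min_i[\phi_{i,j}(R_l)]^+$ for every $j\neq l$. Thus $R_t\ge\Phi_l^{\min}(R_l)$ and $R_l\le U_l$.

*Width.* Let $\mathbf R^i\in\Pi$ be the optimum of task $i$, and put $a_j=\min_iR_j^i$ and $b_j=\max_iR_j^i$. By (2),

$$R_j^i\le[\phi_{i,j}(R_l^i)]^+,\quad\text{with equality if }R_l^i>0. \tag{5}$$

We claim that

$$R_t-\sum_{j\ne l}b_j\le L_l,\qquad U_l\le R_t-\sum_{j\ne l}a_j. \tag{6}$$

If some $R_l^i=0$, the left side of the first inequality is at most zero. Otherwise $L_l\le R_l^i$ and (5) give $[\phi_{i,j}(L_l)]^+\le b_j$ for all $i$ and $j\ne l$. Then $R_t\le\Phi_l^{\max}(L_l)\le L_l+\sum_{j\ne l}b_j$.

The second inequality is immediate if $U_l=0$. Otherwise $U_l\ge R_l^i$ and (5) give $[\phi_{i,j}(U_l)]^+\ge a_j$. Then $R_t=\Phi_l^{\min}(U_l)\ge U_l+\sum_{j\ne l}a_j$.

By (6), $U_l-L_l\le\sum_{j\ne l}(b_j-a_j)\le(N-1)W(\Pi)$. ∎

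## Appendix B: Proof of Theorem 2

Let $s=\lceil n/k\rceil$ and $R_t=N-s$, so that $1\le R_t\le n$. Partition streams $2,\dots,N$ into possibly empty groups $J_1,\dots,J_k$, each of size at most $s$. For small $\varepsilon>0$, let $B=k/\varepsilon$ and

$$(f_{i,j},g_{i,j})=\begin{cases}(B,0),&j\in J_i,\\(0,1),&j\notin J_i.\end{cases}$$

Changing $\tau$ in (4) raises all $m_{i,j}$ to a common positive power. For a single task, this preserves (2) at every budget. A single-task rule therefore returns the same set $\mathcal B$ for all $\tau$.

First let $\tau\le\varepsilon/(8B^2)$. Uniform weights give $y_j=(k-1)/(k-1+B)\le\varepsilon$. By Lemma 2(c), $\mathcal B$ contains a point with $R_1\ge R_t-2n\varepsilon$.

Now let $\tau=1/\varepsilon$ and $\mathbf R=\mathbf R(\mathbf w)$. If $R_1>0$ and $w_i\le1/2$, then every $j\in J_i$ satisfies

$$1>\lambda\ge M_j(R_j)\ge\tfrac12\,2^{(1-R_j)/\varepsilon},$$

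so $R_j>1-\varepsilon$. At most one weight exceeds $1/2$. Hence either $R_1=0$ or

$$R_1\le R_t-(n-s)(1-\varepsilon)\le1+n\varepsilon.$$

Together with Lemma 2(b), this gives $W(\Pi)\le1+n\varepsilon$. For uniform weights no group is exempt, so $R_1\le n\varepsilon$.

The two values of $\tau$ show that $W(\mathcal B)\ge R_t-3n\varepsilon$. Applied to the second system, the rule must therefore have factor at least $(R_t-3n\varepsilon)/(1+n\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix C: Proof of Lemma 3

A *Label Cover* instance consists of a bipartite graph with sides $\mathcal U,\mathcal V$, a label set $[K]=\{1,\dots,K\}$, and a map $\pi_{u,v}:[K]\to[K]$ for each edge. All vertices of $\mathcal U$ have the same degree $d\ge1$. A labeling $\ell$ satisfies an edge if $\pi_{u,v}(\ell(v))=\ell(u)$. We use the following consequence of the PCP and parallel repetition theorems [13], [14]; see [11] for the regular form.

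> For every $\sigma>0$ there is a $K$ for which it is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which every labeling satisfies at most a fraction $\sigma$ of the edges.

Fix an integer $q\ge5/\varepsilon$, set $\sigma=q^{-10}$, and take the corresponding $K$. Put

$$T=q^2K\lceil\log_2(8q^3K)\rceil,\qquad\Lambda=K2^T.$$

These constants depend only on $\varepsilon$.

*Construction.* There is one variable $w_{v,b}$ for each $v\in\mathcal V$ and $b\in[K]$. There is one ratio for each outcome of the following experiment.

1. Choose $u\in\mathcal U$ uniformly, and then $q$ independent uniform neighbors $v_1,\dots,v_q$ of $u$.
2. For each $a\in[K]$, independently choose $t_a\in[T]$ uniformly.
3. For each $b\in[K]$, independently choose a uniform element of $[q^2]$. Call $b$ *marked* if this element is 1.

There are $|\mathcal U|d^qT^Kq^{2K}$ equally likely outcomes, which is polynomially many. For each outcome define the linear forms

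$$X_l=\sum_{b\in[K]}2^{t_{\pi_{u,v_l}(b)}}w_{v_l,b},\qquad Z=\sum_{l=1}^q\ \sum_{b\text{ marked}}w_{v_l,b},$$

$$F=q^2X_1,\qquad G=\frac1{|\mathcal V|}\sum_{v,b}w_{v,b}+\sum_{l=2}^qX_l+q^3\Lambda^2Z.$$

The ratio is $y=G/(F+G)$. The coefficient vectors of $|\mathcal V|F$ and $|\mathcal V|G$ serve as $\mathbf f_j$ and $\mathbf g_j$. They are integral and non-negative, and all $g_{i,j}\ge1$. We have $\bar y=\mathbb E\,y$. Since $y$ is unchanged by scaling $\mathbf w$, we need not normalize the weights.

*Completeness.* Suppose $\ell$ satisfies every edge. Set $w_{v,\ell(v)}=1$ for each $v$, and set all other variables to zero. Then every $X_l$ equals $2^{t_{\ell(u)}}\ge1$. By a union bound, $\Pr[Z>0]\le1/q$. When $Z=0$, we have $G\le qX_1$, so $y\le1/q$. Thus $\bar y\le2/q\le\varepsilon$.

*Soundness.* Suppose no labeling satisfies more than a fraction $\sigma$ of the edges, and fix any $\mathbf w\in\Delta$. Let $\mu_v=\max_bw_{v,b}$. Call $b$ *heavy* for $v$ if $w_{v,b}>\mu_v/\Lambda$, and let $X_l'$ be the part of $X_l$ contributed by the heavy labels of $v_l$. The other labels contribute at most $K2^T\mu_{v_l}/\Lambda=\mu_{v_l}\le X_l'$. Therefore

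$$X_l'\le X_l\le2X_l',\qquad X_l\le\Lambda\mu_{v_l}. \tag{7}$$

If $y<1-1/q$, then $G<qF=q^3X_1$. For $l\ge2$, let $E_l$ be the event that $G<q^3X_1$ and $X_1\le X_l$. The variables $X_1,\dots,X_q$ are exchangeable, so $X_1$ is strictly the largest with probability at most $1/q$. Hence

$$\Pr[y<1-1/q]\le\frac1q+\sum_{l=2}^q\Pr[E_l]. \tag{8}$$

On $E_l$ we have

$$0<X_1\le X_l<q^3X_1. \tag{9}$$

Moreover, on $E_l$ no heavy label of $v_1$ or $v_l$ is marked. Such a label would give $Z>X_1/\Lambda^2$ by (7) and (9), and hence $G>q^3X_1$.

We bound $\Pr[E_l]$ by dividing the triples $(u,v_1,v_l)$ into three classes.

*Class 1: one of $v_1,v_l$ has more than $q^4$ heavy labels.* Conditional on such a triple, the probability that none of these labels is marked is at most $(1-q^{-2})^{q^4}\le e^{-q^2}\le q^{-2}$.

*Class 2: both have at most $q^4$ heavy labels, and the images of their heavy labels under $\pi_{u,v_1}$ and $\pi_{u,v_l}$ intersect.* Let $p$ be the probability of this class. Construct a random labeling, with all choices independent. Each $v$ takes a uniform heavy label. Each $u$ chooses a uniform neighbor $v'$ and a uniform heavy label $b$ of $v'$, and takes the label $\pi_{u,v'}(b)$. Where no heavy label exists, any label is used.

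For a uniform edge $(u,v)$, the triple $(u,v,v')$ is distributed as $(u,v_1,v_l)$. If it lies in Class 2, the edge is satisfied with probability at least $q^{-8}$. Thus $pq^{-8}\le\sigma$, which gives $p\le q^{-2}$.

*Class 3: all remaining triples.* Here the two images are disjoint. Condition on the triple and on all $t_a$ with $a$ in the image for $v_1$. This fixes $x=X_1'$. By (7) and (9), $E_l$ requires $x>0$ and $x/2\le X_l'\le2q^3x$.

Grouping labels by their images gives $X_l'=\sum_aP_a2^{t_a}$. This sum has at most $K$ terms, each $P_a>0$ is fixed, and these $t_a$ are still uniform. On $E_l$, its largest term must lie in $[x/(2K),\,2q^3x]$. For each $a$, at most $\log_2(8q^3K)$ values of $t_a$ put the term in that interval. So $E_l$ has conditional probability at most $K\log_2(8q^3K)/T\le q^{-2}$.

Altogether $\Pr[E_l]\le3q^{-2}$. By (8), $\Pr[y<1-1/q]\le4/q$, and therefore

$$\bar y(\mathbf w)\ge(1-1/q)(1-4/q)\ge1-\varepsilon.\qquad∎$$

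## Appendix D: Proof of Theorem 4

*Upper bound.* Put $\mathbf u=\mathbf w/\lambda$. By (2), the support is $\{j:\sum_iu_im_{i,j}(0)>1\}$. Scaling $\mathbf u$ by a number slightly below 1 preserves this set and moves $\mathbf u$ off all the hyperplanes $\sum_iu_im_{i,j}(0)=1$. These $N$ hyperplanes divide $\mathbb R^k$ into at most $\sum_{i=0}^k\binom Ni\le(eN/k)^k$ open cells, and the set is constant on each cell.

*Lower bound.* Let $h=\lfloor(N-2)/k\rfloor$. We construct $(h+1)^k\ge((N-1)/k)^k$ supports, and may assume $h\ge1$.

With all exponents equal to 1, we have $M_j(x)=A_j(\mathbf w)2^{-x}$, where $A_j(\mathbf w)=\sum_iw_i\alpha_{i,j}$. Any affine function that is positive on $\Delta$ can serve as $A_j$. Let $\delta>0$ be sufficiently small in terms of $N$ and $k$, and write $t=(w_1-\frac12)/\delta$.

Use two base streams with $A=2(1\pm\delta t)$, together with $k$ families of streams, each indexed by $s=1,\dots,h$:

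$$A=\begin{cases}1+2\delta^2(t-s+\frac12)&\text{in family }1,\\ 1+\delta^3(4khw_i-s+\frac12)&\text{in family }i,\ 2\le i\le k-1,\\ 1-s\delta^4&\text{in family }k.\end{cases}$$

Any remaining streams have $A=1/2$. All these functions are positive on $\Delta$.

Fix $(p_1,\dots,p_k)\in\{0,\dots,h\}^k$. Let $t$ range over $[p_1,p_1+\frac13]$, and set $w_i=p_i/(4kh)$ for $2\le i\le k-1$. The remaining weight, which is positive, goes to $w_k$. Put

$$\lambda=1-(p_k+\tfrac12)\delta^4,\qquad R_j=[\log_2(A_j/\lambda)]^+.$$

This vector satisfies (2). Throughout the range of $t$, its support consists of the base streams and the first $p_i$ streams of each family $i$. Uniformly over these choices,

$$\begin{aligned}(\ln2)\sum_jR_j&=\ln4-\delta^2t^2+2\delta^2\sum_{s=1}^{p_1}(t-s+\tfrac12)+O(\delta^3)\\&=\ln4-\delta^2(t-p_1)^2+O(\delta^3).\end{aligned}$$

Choose $R_t=(\ln4-\delta^2/18)/\ln2$. The total rate exceeds $R_t$ at $t=p_1$ and is below $R_t$ at $t=p_1+\frac13$. At some intermediate $t$ it equals $R_t$, and that allocation is Pareto-optimal by Lemma 1. Different tuples $(p_1,\dots,p_k)$ give different supports at this same budget. ∎
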